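# Limit distributions of additive envelopment estimators for frontier functions with shape constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free disposal hull (FDH) and data envelopment analysis (DEA) estimators of a production frontier have known limit laws, but their rates deteriorate with the number of inputs. We study their additive versions. Each is the additive function of least integral that lies above the data and has monotone, or monotone and concave, components. For an additive frontier with any fixed number of possibly dependent inputs, we prove that the error has a continuous limit distribution at the one-input rate, which is $n^{-1/2}$ for FDH and $n^{-2/3}$ for DEA. The convergence holds in the mean over the evaluation point. We assume a bounded data density that is continuous and positive near the frontier, and components with continuous nonvanishing first (FDH) or second (DEA) derivatives. Unlike in additive regression, the estimated components are not asymptotically equivalent to their oracle versions, and the limit is built from a branching Poisson process. As consequences, subsampling confidence intervals are valid in the same averaged sense, and mean efficiency admits root-$n$ normal inference.

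**Keywords:** Additive frontier; data envelopment analysis; free disposal hull; random linear program; subsampling

**AMS Subject Classification:** 62G05; 62G15; 62G20

## 1. Introduction

A production frontier gives the largest output obtainable from given inputs, and the efficiency of a firm is measured against it. Since the frontier must be estimated, efficiency analysis needs the sampling distribution of a frontier estimator.

Let $\mathbf x\in[0,1]^d$ denote the inputs, and let $\Psi=\{(\mathbf x,y):0\le y\le\rho(\mathbf x)\}$ be the production set. Free disposability makes the frontier $\rho$ monotone, and convexity of $\Psi$ makes it concave. The standard estimators envelop the data under these restrictions. They are the free disposal hull (FDH) of Deprins et al. (1984) and data envelopment analysis (DEA), which goes back to Farrell (1957). Their limit laws were obtained by Gijbels et al. (1999), Park et al. (2000) and Kneip et al. (2008), and justify inference by subsampling (Simar and Wilson 2011). However, the rates are only $n^{-1/(d+1)}$ and $n^{-2/(d+2)}$.

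Wang, Xue and Yang (2020) avoid this curse of dimensionality by assuming that $\rho$ is additive. They fit a shape-constrained spline regression and rescale it. This requires the mean efficiency to be constant across inputs, and their uniform rate is slower than $n^{-1/2}$. Their paper leaves two gaps. In their one-input simulations without outliers, the envelopment splines of Daouia et al. (2016) were much more accurate than the regression methods, but had no counterpart for several inputs. They also name local distribution theory, which is needed for confidence intervals, as a difficult unsolved problem. Additive envelopment algorithms have since been proposed by España et al. (2024).

In additive regression, distribution theory usually comes from the oracle property: each component is estimated as if the others were known. See Mammen and Yu (2007) and Ren (2026) for monotone components. The errors in the other components average out there. An envelopment estimator is locally determined by a few observations, so these errors persist, and each of them depends in turn on further observations.

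In this paper we develop distribution theory for the additive FDH and DEA estimators. Each is computed from a linear program without tuning parameters. For fixed $d$, under the assumptions in Appendix A, we prove the following.

1. The errors have continuous limit laws at the one-input rates $n^{-1/2}$ and $n^{-2/3}$, in the mean over the evaluation point (Theorem 3.1).
2. For $d\ge2$, asymptotic equivalence with the oracle estimators fails (Theorem 3.2).
3. Subsampling intervals have the nominal coverage at all points outside a set of vanishing volume (Theorem 3.3).
4. Mean efficiency can be estimated with the same normal limit as if the efficiencies were observed (Theorem 4.1).

We know of no published limit law for these estimators with fixed $d\ge2$. We do not prove convergence at every prescribed point, and we obtain no closed form for the limit. Like FDH and DEA, the estimators are not robust to outliers.

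The use of a limiting Poisson tree follows Aldous (1992) for the random assignment problem and Gamarnik (2004) for the values of sparse random linear programs. Dual solutions of the assignment problem are studied by Mordant (2026). We need convergence of the solution, which does not follow from convergence of the value because the criterion is linear. The main step shows that few Lagrange multipliers are small. A leave-one-out identity in the style of Efron (1965) then makes the solution stable under a strictly convex perturbation. The perturbed solution can be approximated by a local algorithm, an idea familiar from distributed optimisation (Kuhn et al. 2006).

Section 2 gives the model. Section 3 presents the estimators and the main results, and Section 4 treats mean efficiency. Assumptions and proofs are collected in the appendices.

## 2. Additive Frontier Model

We observe independent copies $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, of a pair satisfying
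$$Y=\rho(\mathbf X)R,\qquad \rho(\mathbf x)=\rho_0+\sum_{l=1}^d\rho_l(x_l),\qquad \int_0^1\rho_l=0, \tag{2.1}$$
where $R\in[0,1]$ is the efficiency. Let $U=\rho(\mathbf X)-Y$ be the output shortfall, and let $p(\mathbf x,u)$ be the density of $(\mathbf X,U)$. The inputs may be dependent, and the law of $R$, including its mean, may vary with $\mathbf X$.

The two shape constraints are indexed by $q\in\{1,2\}$. The class $\mathcal C_1$ consists of the nondecreasing functions, and $\mathcal C_2$ of the nondecreasing concave functions. We assume $\rho_l\in\mathcal C_q$ and put $\kappa_n=n^{q/(q+1)}$.

## 3. Methodology and Theory

### 3.1. Proposed Method

We use the least-integral criterion of Daouia et al. (2016), which descends from the programming estimator of Aigner and Chu (1968). The estimator $\hat\rho$ solves
$$\min\int_{[0,1]^d}f\quad\text{subject to}\quad f(\mathbf x)=\sum_{l=1}^df_l(x_l),\quad f_l\in\mathcal C_q,\quad f(\mathbf 0)\ge0,\quad f(\mathbf X_i)\ge Y_i\ \text{for all }i. \tag{3.2}$$
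For $d=1$ this is the FDH or DEA estimator, with the origin added to the sample.

Each $f_l$ can be replaced by the smallest member of $\mathcal C_q$ that has the same values at $0,X_{1l},\dots,X_{nl}$. We therefore restrict (3.2) to the splines
$$f(\mathbf x)=c_0+\sum_{l=1}^d\sum_{i=1}^nc_{il}\,b_q(x_l,X_{il}),\qquad c_0,\,c_{il}\ge0, \tag{3.3}$$
where $b_1(x,t)=1\{x\ge t\}$ and $b_2(x,t)=\min(x,t)$. This is a linear program. If it has several solutions, we take the one with the smallest $\int f^2$.

Write $\hat\rho=\hat\rho_0+\sum_l\hat\rho_l$ with $\int_0^1\hat\rho_l=0$. The scaled errors are
$$Z_{n0}=\kappa_n(\hat\rho_0-\rho_0),\qquad Z_{nl}=\kappa_n(\hat\rho_l-\rho_l),\qquad Z_n=\kappa_n(\hat\rho-\rho).$$

### 3.2. Asymptotic Properties

All results assume that $d$ is fixed and that (A1) holds, together with (A2) if $q=1$ or (A2*) if $q=2$. Let $\mathcal W$ be the $L_1$-Wasserstein distance and let $\mathcal L(\cdot)$ denote a law.

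**Theorem 3.1:** *There are a constant $z_0<0$ and probability measures $\nu_{l,x}$ on $\mathbb R$, measurable in $x$ and with $\int_0^1\int|z|\,\nu_{l,x}(dz)\,dx<\infty$, such that the following hold.*

*(i) $E|Z_{n0}-z_0|\to0$.*

*(ii) For every $j\ge1$ and all $l_1,\dots,l_j\in\{1,\dots,d\}$,*
$$\int_{[0,1]^j}\mathcal W\Big(\mathcal L\big(Z_{nl_1}(x_1),\dots,Z_{nl_j}(x_j)\big),\ \nu_{l_1,x_1}\otimes\dots\otimes\nu_{l_j,x_j}\Big)\,dx_1\cdots dx_j\to0.$$

*(iii) For each $l$ and almost every $x$, $\nu_{l,x}$ has no atoms.*

*These limits depend on the model only through $p(\cdot,0)$ and $\rho_1^{(q)},\dots,\rho_d^{(q)}$.*

Let $F_{\mathbf x}$ be the distribution function of $z_0+\sum_l\zeta_l$, where the $\zeta_l\sim\nu_{l,x_l}$ are independent.

**Corollary 3.1:** *The scaled risk $\kappa_nE\int|\hat\rho-\rho|$ has a finite positive limit, and*
$$\int_{[0,1]^d}\sup_z\Big|P\big[\kappa_n\{\hat\rho(\mathbf x)-\rho(\mathbf x)\}\le z\big]-F_{\mathbf x}(z)\Big|\,d\mathbf x\to0.$$

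Thus the distribution functions converge uniformly outside nonrandom sets of points $\mathbf x$ whose volume tends to zero. In particular, the limit law applies at the inputs of a new firm drawn from the population.

The limits are constructed on the following *Poisson tree*. A line of type $(l,x)$ is a copy of $\mathbb R$ with the trend $s\mapsto\rho_l^{(q)}(x)s^q/q!$. It carries a Poisson process of observations
$$(s,\mathbf x_{-l},u)\in\mathbb R\times[0,1]^{d-1}\times\mathbb R_+$$
with intensity $p((x,\mathbf x_{-l}),0)$, where $x$ occupies coordinate $l$. Each observation also sits at the origin of $d-1$ new independent lines of types $(k,x_k)$, $k\ne l$, and the construction is repeated on these. The proof obtains $\nu_{l,x}$ as a limit of laws of explicit finite computations on the tree rooted at a line of type $(l,x)$.

One might hope that the root line alone suffices. Let $\tilde\rho_l$ be the oracle estimator: the smallest $h\in\mathcal C_q$ for which $\rho_0+h(x_l)+\sum_{k\ne l}\rho_k(x_k)$ satisfies the constraints in (3.2).

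**Theorem 3.2:** *If $d\ge2$, then*
$$\liminf_{n\to\infty}\ \kappa_n\,E\sum_{l=1}^d\inf_{c\in\mathbb R}\int_0^1|\hat\rho_l-\tilde\rho_l-c|>0.$$

### 3.3. Implementation

Subsampling (Politis and Romano 1994) needs only the rate and the existence of a continuous limit. Let $\hat\rho_S$ be the estimator computed from a subsample $S$ of size $m$, and put
$$\hat F_{\mathbf x}(z)=\binom nm^{-1}\sum_{|S|=m}1\big[\kappa_m\{\hat\rho_S(\mathbf x)-\hat\rho(\mathbf x)\}\le z\big].$$
For $0<\alpha<1$, define
$$I_n(\mathbf x)=\Big[\hat\rho(\mathbf x)-\kappa_n^{-1}\hat F_{\mathbf x}^{-1}(1-\alpha/2),\ \ \hat\rho(\mathbf x)-\kappa_n^{-1}\hat F_{\mathbf x}^{-1}(\alpha/2)\Big].$$

**Theorem 3.3:** *If $m\to\infty$ and $m/n\to0$, then*
$$\int E\sup_z|\hat F_{\mathbf x}(z)-F_{\mathbf x}(z)|\,d\mathbf x\to0,\qquad \int\big|P\{\rho(\mathbf x)\in I_n(\mathbf x)\}-(1-\alpha)\big|\,d\mathbf x\to0.$$
*Moreover, for every probability density $w$ on $[0,1]^d$,*
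$$\int1\{\rho(\mathbf x)\in I_n(\mathbf x)\}\,w(\mathbf x)\,d\mathbf x\to1-\alpha\quad\text{in probability}.$$

The last statement concerns a single data set. Its intervals cover the true frontier for a proportion of the population of firms that is close to $1-\alpha$.

## 4. Extensions

We now turn to the mean efficiency $\mu_R=ER$, and write $\sigma_R^2=\operatorname{var}R$. Let
$$\hat\mu_R=\frac1n\sum_{i=1}^n\frac{Y_i}{\hat\rho(\mathbf X_i)}.$$
Split the sample into two halves, and let $\hat\mu_R^*$ be the same average with each firm evaluated against the frontier estimated from its own half. The jackknife correction of Kneip et al. (2015) takes the form
$$\tilde\mu_R=\hat\mu_R-\frac{\hat\mu_R^*-\hat\mu_R}{2^{q/(q+1)}-1}.$$

**Theorem 4.1:** *There is a constant $\beta$ such that $\kappa_n(\hat\mu_R-n^{-1}\sum_iR_i)\to\beta$ in probability. Consequently, for every fixed $d$,*
$$\sqrt n\,(\tilde\mu_R-\mu_R)\to\mathcal N(0,\sigma_R^2)\quad\text{in distribution}.$$
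*For $q=2$ the same limit holds for $\hat\mu_R$.*

## References

Aigner, D. J., and Chu, S. F. (1968), 'On estimating the industry production function', *American Economic Review*, 58, 826–839.

Aldous, D. (1992), 'Asymptotics in the random assignment problem', *Probability Theory and Related Fields*, 93, 507–534.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989), 'Learnability and the Vapnik–Chervonenkis dimension', *Journal of the ACM*, 36, 929–965.

Bubeck, S. (2015), 'Convex optimization: algorithms and complexity', *Foundations and Trends in Machine Learning*, 8, 231–357.

Daouia, A., Noh, H., and Park, B. U. (2016), 'Data envelope fitting with constrained polynomial splines', *Journal of the Royal Statistical Society, Series B*, 78, 3–30.

Deprins, D., Simar, L., and Tulkens, H. (1984), 'Measuring labor-efficiency in post offices', in *The Performance of Public Enterprises*, Amsterdam: North-Holland.

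Efron, B. (1965), 'The convex hull of a random set of points', *Biometrika*, 52, 331–343.

España, V. J., Aparicio, J., Barber, X., and Esteve, M. (2024), 'Estimating production functions through additive models based on regression splines', *European Journal of Operational Research*, 312, 684–699.

Farrell, M. J. (1957), 'The measurement of productive efficiency', *Journal of the Royal Statistical Society, Series A*, 120, 253–290.

Gamarnik, D. (2004), 'Linear phase transition in random linear constraint satisfaction problems', *Probability Theory and Related Fields*, 129, 410–440.

Gijbels, I., Mammen, E., Park, B. U., and Simar, L. (1999), 'On estimation of monotone and concave frontier functions', *Journal of the American Statistical Association*, 94, 220–228.

Kneip, A., Simar, L., and Wilson, P. W. (2008), 'Asymptotics and consistent bootstraps for DEA estimators in nonparametric frontier models', *Econometric Theory*, 24, 1663–1697.

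Kneip, A., Simar, L., and Wilson, P. W. (2015), 'When bias kills the variance: central limit theorems for DEA and FDH efficiency scores', *Econometric Theory*, 31, 394–422.

Kuhn, F., Moscibroda, T., and Wattenhofer, R. (2006), 'The price of being near-sighted', *Proceedings of the 17th ACM–SIAM Symposium on Discrete Algorithms*, 980–989.

Mammen, E., and Yu, K. (2007), 'Additive isotone regression', *IMS Lecture Notes–Monograph Series*, 55, 179–195.

Mordant, G. (2026), 'A central limit theorem for the random assignment problem', arXiv:2608.05123.

Park, B. U., Simar, L., and Weiner, C. (2000), 'The FDH estimator for productivity efficiency scores: asymptotic properties', *Econometric Theory*, 16, 855–877.

Politis, D. N., and Romano, J. P. (1994), 'Large sample confidence regions based on subsamples under minimal assumptions', *The Annals of Statistics*, 22, 2031–2050.

Ren, H. (2026), 'Statistical inference for additive monotone models under the fixed lattice design', arXiv:2609.08448.

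Simar, L., and Wilson, P. W. (2011), 'Inference by the m out of n bootstrap in nonparametric frontier models', *Journal of Productivity Analysis*, 36, 33–53.

Wang, L., Xue, L., and Yang, L. (2020), 'Estimation of additive frontier functions with shape constraints', *Journal of Nonparametric Statistics*, 32.

## Appendix A. Assumptions

(A1) The observations are i.i.d. and follow (2.1), with $\mathbf X\in[0,1]^d$ and $0\le Y\le\rho(\mathbf X)$. The pair $(\mathbf X,U)$ has a bounded density $p$. For some $\bar u>0$, the restriction of $p$ to $[0,1]^d\times[0,\bar u]$ is continuous and strictly positive.

(A2) Each $\rho_l$ is continuously differentiable on $[0,1]$, with $\rho_l'>0$.

(A2*) Each $\rho_l$ is nondecreasing and twice continuously differentiable on $[0,1]$, with $\rho_l''<0$.

Assumption (A1) implies $\rho\ge\bar u$. Positivity of the density at the frontier and strict shape conditions are also used in the classical limit theory for FDH and DEA.

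## Appendix B. Lemmas and Proofs

Unless stated otherwise, $c$ and $C$ are positive constants depending only on the model, and $n$ is large. We write $z_-=\max(-z,0)$.

**Rescaling.** Let $N=n^{1/(q+1)}$, so that $\kappa_n=N^q$ and $n=N\kappa_n$. Absorb $\rho_0$ into $\rho_1$ and put
$$r_l(s)=\kappa_n\rho_l(s/N),\qquad \mathbf s_i=N\mathbf X_i,\qquad u_i=\kappa_nU_i.$$
We call the $l$-th copy of $[0,N]$ *line $l$*, and $u_i$ the *depth* of observation $i$. The constraint $f(\mathbf 0)\ge0$ is represented by $\mathbf s_0=\mathbf 0$ and $u_0=\kappa_n\rho(\mathbf 0)$. We have $c\le r_l'\le C$ if $q=1$, and $c\le-r_l''\le C$ if $q=2$. The density of $(\mathbf s_i,u_i)$, multiplied by $n$, is
$$N^{1-d}\,p(\mathbf s/N,u/\kappa_n). \tag{B1}$$

A function $g_l$ on line $l$ is *admissible* if $g_l+r_l\in\mathcal C_q$. Constants, convex combinations and finite-valued infima of admissible functions are admissible. Hence each bounded $\phi$ has a least admissible majorant $H\phi$.

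For a tuple $g=(g_1,\dots,g_d)$, write $g(\mathbf s)=\sum_lg_l(s_l)$ and $\sigma_i(g)=g(\mathbf s_i)+u_i$. The tuple is *feasible* if its components are admissible and $\sigma_i(g)\ge0$ for $0\le i\le n$. Every feasible tuple satisfies $g\ge-C\kappa_n$. Angle brackets denote the average over $[0,N]$ or $[0,N]^d$. For any additive $h$,
$$|\langle h\rangle|\le\langle|h|\rangle,\qquad \big\langle|h_l-\langle h_l\rangle|\big\rangle\le2\langle|h|\rangle. \tag{B2}$$

**The perturbed problem.** For $0\le\gamma\le1/2$, let
$$J_\gamma(g)=\sum_l\langle\psi_\gamma(g_l)\rangle,\qquad \psi_\gamma(z)=z+\gamma\big(\sqrt{1+z^2}-1\big).$$
The function $\psi_\gamma$ is convex, with $|\psi_\gamma'-1|\le\gamma$. Let $g^0(\mathbf s)=Z_n(\mathbf s/N)$, split into components with equal averages. It minimises $J_0$ over feasible tuples.

For $\gamma>0$, let $g^\gamma$ minimise $J_\gamma$ over feasible tuples. Since $\psi_\gamma$ is increasing, we again restrict $g_l+r_l$ to splines with knots at the observed coordinates. The criterion is strictly convex and coercive on this feasible set, so $g^\gamma$ exists and is unique.

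Zero is feasible, so $\langle g^\gamma\rangle\le J_\gamma(g^\gamma)\le0$. Comparing $g^\gamma$ with its version having equal component averages, and using (B2), gives
$$\sum_l\langle|g_l^\gamma|\rangle\le C\big(1+\langle|g^\gamma|\rangle\big)\le C\kappa_n. \tag{B3}$$

Lemmas B.2–B.5 remain valid, with the same proofs, if a bounded number of observations is added or removed while $N$ is kept fixed.

**Lemma B.1:** *There are constants $C_0,C_1\ge1$ with the following properties. Let $h$ be admissible on line $l$, let $a<b$, and put $D=C_1(b-a)^{1/q}$.*

*(a) For each $s$, the bound $h(s')\le h(s)+C_0|s'-s|^q$ holds for all $s'\le s$ or for all $s'\ge s$.*

*(b) If $0<s<N$, $h(s)\le b$, and $h\ge a$ within distance $D$ of $s$, then $H(h\vee a)(s)=h(s)$.*

*(c) Let $\phi$ equal $a$ except at finitely many points, where its values lie in $[a,b]$. Then $a\le H\phi\le b$. For $q=1$, $(H\phi+r_l)(s)$ is the supremum of $\phi+r_l$ on $[s-D,s]$. For $q=2$, it is the larger of this supremum and the supremum at $s$ of the chords of $\phi+r_l$ with endpoints in $[s-D,s+D]$. The chords alone suffice if $s<N-D$.*

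**Proof.** For $q=1$, (a) holds on the left, $h\vee a$ is admissible, and $(H\phi+r_l)(s)=\sup_{s'\le s}(\phi+r_l)(s')$. Points more than $D$ to the left do not contribute because $r_l'\ge c$.

Let $q=2$. Part (a) is trivial at the endpoints. At an interior $s$, let $\ell$ be a supporting line of $h+r_l$. Then $h\le\ell-r_l$, and (a) holds on a side on which the tangent to $\ell-r_l$ at $s$ does not rise.

For (b), the function $\chi=\ell-r_l-a$ has $\chi''\ge c$ and $\chi(s)\le b-a$, and is nonnegative within distance $D$ of $s$. If it became negative farther away, a Taylor expansion at the crossing would give $\chi(s)\ge cD^2/2>b-a$. Thus $\ell-r_l$ is an admissible majorant of $h\vee a$.

For (c), a point where $H\phi>\phi$ lies in an interval on which $H\phi+r_l$ is linear. Its endpoints are contact points with $\phi+r_l$, except that a final flat piece may end at $N$. Since $a\le H\phi\le b$ and $r_l''\le-c$, the interval has length at most $D$. ■

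Fix $\gamma$ and write $g=g^\gamma$. Let $B=\{i\ge1:\sigma_i(g)=0\}$, and let $g^{(-i)}$ be the solution without observation $i$. A *knot* on line $l$ is a point where $g_l+r_l$ jumps ($q=1$) or changes slope ($q=2$). Let $k_l$ be the number of these knots.

**Lemma B.2:** *The following hold almost surely.*

*(a) If $\sigma_i(g^{(-i)})\ge0$, then $g=g^{(-i)}$. One has $i\in B$ if and only if $\sigma_i(g^{(-i)})<0$. Deleting observations outside $B$ does not change $g$.*

*(b) Every knot on line $l$ equals $s_{il}$ for some $i\in B$, and $\sum_lk_l\ge|B|-1$.*

*(c) There are $\lambda_0,\dots,\lambda_n\ge0$ with $\lambda_i\sigma_i(g)=0$ such that*
$$\int_0^N\psi_\gamma'(g_l)(h-g_l)\ \ge\ \sum_{i=0}^n\lambda_i\,(h-g_l)(s_{il}) \tag{B4}$$
*for every $l$ and every admissible $h$ for which $h+r_l$ is a spline of the form used above.*

**Proof.** The first claim in (a) follows from uniqueness. If deleting slack constraints changed the solution, a small step towards the new solution would be feasible and would improve the criterion. For $\gamma=0$, the criterion here is $(\int f,\int f^2)$ in lexicographic order. Finally, $\sigma_i(g^{(-i)})=0$ has probability zero by independence. This proves (a).

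For (b), take the least admissible function that agrees with $g_l$ at $0$ and at the $s_{il}$, $i\in B$. If it differed from $g_l$, a small step towards it would be feasible and would lower $J_\gamma$. This locates the knots. By (3.3), $(Y_i)_{i\in B}$ lies in the span of $1+\sum_lk_l$ vectors determined by the inputs, by $B$ and by the choice of knots. Given the inputs, there are finitely many such choices and the outputs have a density. Hence $|B|\le1+\sum_lk_l$.

Part (c) is the Lagrange multiplier rule for a differentiable convex criterion under finitely many linear constraints. We choose the multiplier vector of least norm. ■

Let $\pi_l(a)=\langle1\{g_l\le a\}\rangle$.

**Lemma B.3:** *There is an event $\Omega_n$ with $P(\Omega_n^c)\le n^{-2}$ on which every feasible tuple satisfies*
$$\prod_l\pi_l(a_l)\le C\Big|\sum_la_l\Big|^{-5/4}\quad\text{whenever }\sum_la_l<0. \tag{B5}$$
*On $\Omega_n$, uniformly in $\gamma$, the solution $g=g^\gamma$ satisfies*
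$$\langle|g_l|\rangle\le C,\qquad \pi_l(-t)\le Ct^{-5/4}\quad(t>0). \tag{B6}$$
*Moreover, $E\sum_{i\in B}\log(e+u_i)\le CN$ and $E\sum_{i\in B}u_i=o(n)$.*

**Proof.** We use the following bound (Blumer et al. 1989). Consider a class of sets of VC dimension at most $V$, and $m\ge V$ i.i.d. points. With probability at least $1-\eta$, every set in the class that contains none of the points has probability at most $C\{V\log(2em/V)+\log(2/\eta)\}/m$.

Take $t$ to be a power of two in $[t_0,\bar u\kappa_n]$, where $t_0$ is a large constant. With probability at least $1-e^{-cN}$, the number of observations of depth at most $t$ lies between $cNt$ and $CNt$. Given their indices, their positions are i.i.d. with a density comparable to the uniform density. Products of $d$ unions of at most $CNt^{-1/q}$ intervals have VC dimension $O(Nt^{-1/q})$. Apply the bound with $\eta=n^{-3}$. With probability at least $1-n^{-2}$, for all these $t$, every such product without an observation of depth at most $t$ has relative volume at most
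$$Ct^{-1-1/q}\log t\le Ct^{-5/4}.$$
Call this event $\Omega_n$.

Suppose $\sum_la_l\le-3t$, and define $h$ by $dC_0h^q=t$. Attach to each point of $\{g_l\le a_l\}$ the one-sided interval of length $h$ from Lemma B.1(a), cut off at the ends of the line. The union $S_l$ has at most $N/h+2$ components, and $g\le-2t$ on $\prod_lS_l$. This product contains no observation of depth at most $t$. Taking the largest permitted $t$ proves (B5), since its left side vanishes for $\sum_la_l<-C\kappa_n$ and the bound is trivial for $|\sum_la_l|\le6t_0$.

For (B6), temporarily add constants with sum zero so that all components have the same $1/(2d)$-quantile $a$. Then (B5) gives $a\ge-C$ and
$$\pi_l\{-(d-1)a-t\}\le Ct^{-5/4}.$$
If $a>0$, then
$$g_l\ge a-da\,1\{g_l<a\}-\{g_l+(d-1)a\}_-,$$
so $\langle g_l\rangle\ge a/2-C$. Since $\langle g\rangle\le0$, we get $a\le C$. The tail bound in (B6) follows. Together with $\langle g\rangle\le0$, it gives $\langle|g_l|\rangle\le C$. By (B3), the constants that were added are bounded, so (B6) also holds for the original components.

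Finally, Lemma B.2(a) and (B1) give, for $\varphi\ge0$,
$$E\sum_{i\in B}\varphi(u_i)\le CN\,E\Big\langle\int_0^{g^{(-n)}_-}\varphi(u)\,du\Big\rangle.$$
By (B6) and $g_-\le C\kappa_n$, this is $O(N)$ for $\varphi(u)=\log(e+u)$. For $\varphi(u)=u$ it is $O(N\kappa_n^{3/4})=o(n)$. ■

By (B3), the event $\Omega_n^c$ is negligible in the expectations below.

**Lemma B.4:** *Let $g=g^\gamma$. Suppose that $0<\epsilon_l\le b_l-a_l$ and $b_l+\sum_{k\ne l}a_k\ge0$ for every $l$. Put*
$$\Delta=\sum_l\Big[\langle(a_l-g_l)_+\rangle+(b_l-a_l)^{1+1/q}\big\{\epsilon_l^{-1/q}\pi_l(a_l+\epsilon_l)+N^{-1}\big\}\Big].$$
*Then $\sum_l\langle(g_l-b_l)_+\rangle\le C\Delta$. There is also a feasible $g^*$ with $a_l\le g_l^*\le b_l$ and $J_\gamma(g^*)\le J_\gamma(g)+C\Delta$.*

**Proof.** Let $g_l^*=H(g_l\vee a_l)\wedge b_l$. If $g_l^*(s_{il})=b_l$ for some $l$, then $g^*(\mathbf s_i)\ge0$. Otherwise $g^*(\mathbf s_i)\ge g(\mathbf s_i)$. Thus $g^*$ is feasible.

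By Lemma B.1(b), $g_l^*=g_l\wedge b_l$ almost everywhere outside the $D$-neighbourhood of $\{g_l<a_l\}$, where $D=C_1(b_l-a_l)^{1/q}$. Choose a maximal subset of $\{g_l<a_l\}$ with mutual distances greater than $2D$. By Lemma B.1(a), all but two of its points give disjoint intervals of length $h=(\epsilon_l/C_0)^{1/q}$ inside $\{g_l\le a_l+\epsilon_l\}$. The neighbourhood therefore has length at most
$$6D\{N\pi_l(a_l+\epsilon_l)/h+2\}.$$
On it, $0\le g_l^*-g_l\wedge b_l\le b_l-a_l+(a_l-g_l)_+$. Since $1/2\le\psi_\gamma'\le3/2$,
$$0\le J_\gamma(g^*)-J_\gamma(g)\le C\Delta-\tfrac12\sum_l\langle(g_l-b_l)_+\rangle.\qquad■$$

For $K\ge1$, the choice $a_l=-K$, $b_l=dK$, $\epsilon_l=K/2$ gives
$$\Delta\le C(K^{-1/4}+K^2/N)\quad\text{on }\Omega_n. \tag{B7}$$
Together with (B6), this makes the components asymptotically uniformly integrable, uniformly in $\gamma$.

The next lemma is the central step. The multipliers nearly determine the knot positions, and there are essentially at least as many knots as multipliers. Many small multipliers would therefore confine the inputs to a set of very small volume.

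**Lemma B.5:** *For every $\delta>0$ there is $\tau\in(0,1/2)$ such that, for every $\gamma\in[0,\tau]$,*
$$\limsup_{n\to\infty}P\big(\#\{i\in B:\lambda_i<\tau\}>\delta N\big)\le\delta.$$

**Proof.** By Lemma B.3 there is $M\ge1$, independent of $\gamma$, such that
$$\sum_{i\in B}\log(e+u_i)\le MN \tag{B8}$$
with probability at least $1-\delta$. In that case $k=|B|\le MN$. In this proof, $C'$ may depend on $M$ but not on $\tau$.

Let $t_1<\dots<t_{k_l}$ be the knots on line $l$. For $2\le j\le k_l-1$, let $\phi_j$ be the indicator of $[t_j,t_{j+1})$ if $q=1$. If $q=2$, let it be the piecewise linear hat function with support $[t_{j-1},t_{j+1}]$ and value one at $t_j$. Both $g_l+\epsilon\phi_j$ and $g_l-\epsilon\phi_j$ are admissible for small $\epsilon$, as are $g_l\pm1$. Thus (B4) gives
$$\sum_{i\in B}\lambda_i\le2N,\qquad \Big|\int\phi_j-\sum_{i\in B}\lambda_i\phi_j(s_{il})\Big|\le\tau\int\phi_j.$$
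Round $\lambda_i$ down to a multiple $\tilde\lambda_i$ of $\tau$. Since $\sum_j\phi_j\le1$, on each line we have
$$\sum_j|e_j|\le\tau(1+M)N,\qquad\text{where }\ e_j=\int\phi_j-\sum_{i\in B}\tilde\lambda_i\phi_j(s_{il}). \tag{B9}$$

Call a set of $k\le MN$ observations *bad* if it satisfies (B8), and if (B9) holds on every line for some choice of the following:

- at least $k-1$ of its $dk$ coordinates, designated as knots;
- a vector $\tilde\lambda\in(\tau\mathbb Z_+)^k$ with sum at most $2N$ and more than $\delta N$ zero entries.

By Lemma B.2(b), it suffices to show that the expected number of bad sets tends to zero.

There are $(k!)^d$ orderings on the lines and at most $2^{dk}$ choices of knots. The number of vectors $\tilde\lambda$ with a given support of size $k'$ is at most $(2N/\tau)^{k'}/k'!\le e^{2N}\tau^{-k'}$. Their total number is therefore at most
$$2^ke^{2N}\tau^{-(k-\delta N)}. \tag{B10}$$

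Fix the orderings, the knots and $\tilde\lambda$. We bound the volume of the positions on line $l$ that satisfy (B9). Suppose first that $k_l\ge3$. The knots divide $[0,N]$ into gaps of lengths $L_a$, which contain $n_a$ other points. Use as coordinates the knots and the relative positions of the other points within their gaps. The Jacobian is
$$\prod_aL_a^{n_a}\le e^N\prod_an_a!,$$
and the ordered relative positions have volume $\prod_a1/n_a!$.

Once the relative positions are fixed, the sums $\sum_i\tilde\lambda_i\phi_j(s_{il})$ are constants. Also, $\int\phi_j$ equals $t_{j+1}-t_j$ or $(t_{j+1}-t_{j-1})/2$. Hence
$$(t_1,\dots,t_{k_l})\mapsto(t_1,t_2,e_2,\dots,e_{k_l-1})$$
is a triangular affine map with diagonal entries at least $1/2$. By (B9), the volume is at most
$$e^NN^2\,2^{k_l}\,\frac{\{2\tau(1+M)N\}^{k_l-2}}{(k_l-2)!}\le e^{C'N}\tau^{k_l-2}.$$
The last bound also holds for $k_l\le2$, because $N^k/k!\le e^N$. The product over the lines is at most $e^{C'N}\tau^{k-1-2d}$.

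The depths satisfying (B8) have volume at most
$$e^{2MN}\Big\{\int_0^\infty(e+u)^{-2}du\Big\}^k\le e^{2MN}.$$
Combining these estimates with (B1) and (B10), the expected number of bad sets is at most
$$\sum_{k\le MN}\frac{(CN^{1-d})^k}{k!}\,(k!)^d\,e^{C'N}\tau^{\delta N-1-2d}.$$
Since $k!/N^k\le M^k$, this is at most $e^{C'N}\tau^{\delta N-1-2d}$ after enlarging $C'$. It tends to zero when $\tau$ is small enough. ■

**Lemma B.6:** *One has $\lim_{\gamma\downarrow0}\limsup_{n\to\infty}E\langle|g^\gamma_--g^0_-|\rangle=0$.*

**Proof.** Let $(g,g')$ be either $(g^0,g^\gamma)$ or $(g^\gamma,g^0)$. Add an independent observation $n+1$, and mark with a bar the quantities computed from the enlarged sample. Let $\bar B$, $\bar\lambda$ and the criterion $J$ belong to $\bar g$. Summing (B4) with $h=\bar g_l'$ and using convexity gives
$$\sum_i\bar\lambda_i\sigma_i(\bar g')\le N\{J(\bar g')-J(\bar g)\}.$$
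Moreover,
$$J_0(\bar g^0)\le J_0(\bar g^\gamma)\le J_\gamma(\bar g^\gamma)\le J_\gamma(\bar g^0)\le J_0(\bar g^0)+\gamma\sum_l\langle|\bar g_l^0|\rangle.$$
For both choices of $(g,g')$, therefore,
$$E\sum_i\bar\lambda_i\sigma_i(\bar g')\le C\gamma N. \tag{B11}$$

Fix $K\ge1$ and $\epsilon,\delta\in(0,1)$. Take $\tau$ from Lemma B.5 and let $\gamma\le\tau$. Put
$$\Gamma=\#\{i\in\bar B:\ u_i\le K,\ \sigma_i(\bar g')>\epsilon\}.$$
The indices with $\bar\lambda_i\ge\tau$ are controlled by (B11). For the others, use Lemma B.5, the Cauchy–Schwarz inequality, and $E(\#\{i:u_i\le K\})^2\le CK^2N^2$. This gives
$$\limsup_nE\Gamma/N\le C\gamma/(\tau\epsilon)+\delta+CK\sqrt\delta.$$

Now suppose that the new observation satisfies
$$u_{n+1}\le K,\qquad -g'(\mathbf s_{n+1})+\epsilon<u_{n+1}<-g(\mathbf s_{n+1}).$$
By Lemma B.2(a), $n+1\in\bar B$ and $\bar g'=g'$. So this observation is counted in $\Gamma$. Exchangeability and (B1) yield
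$$E\Gamma\ge cN\,E\big\langle(g_-\wedge K-g'_--\epsilon)_+\big\rangle.$$
By (B6), it follows that
$$\limsup_nE\langle(g_--g'_-)_+\rangle\le C\big\{K^{-1/4}+\epsilon+K\sqrt\delta+\gamma/(\tau\epsilon)\big\}.$$
Let $\gamma\to0$, then $\delta\to0$, and finally $\epsilon\to0$ and $K\to\infty$. ■

New observations test the estimator only where it lies below the true frontier. Additivity extends the conclusion to the whole cube.

**Lemma B.7:** *One has $\lim_{\gamma\downarrow0}\limsup_{n\to\infty}E\langle|g^\gamma-g^0|\rangle=0$.*

**Proof.** Suppose not. By (B6) and Lemma B.6, there are sequences $\gamma\to0$ and $n\to\infty$, and samples in $\Omega_n$, along which
$$\langle|g^\gamma-g^0|\rangle\ge c,\qquad \langle|g_-^\gamma-g_-^0|\rangle\to0.$$
Pass to a subsequence along which $(g_l^0,g_l^\gamma)$, evaluated at a uniform point of line $l$, converges in law to $(G_l,G_l')$. Take these pairs independent over $l$, and let $G$ and $G'$ be the sums. Uniform integrability gives
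$$G_-=G'_-\ \text{a.s.},\qquad EG\le0,\qquad EG'\le0,\qquad E|G-G'|\ge c. \tag{B12}$$

Put $W=\sum_{l\ge2}G_l$ and $t=-\operatorname{ess\,inf}W\in(-\infty,\infty]$. Define $W'$ and $t'$ likewise. We claim that $G_1\le t$ almost surely. Suppose $t$ is finite, and let $m_l=\operatorname{ess\,inf}G_l$ for $l\ge2$. Apply Lemma B.4, for large $K$, with
$$(a_l,b_l,\epsilon_l)=(m_l-2\epsilon,\ 2K,\ \epsilon)\quad(l\ge2),\qquad (a_1,b_1,\epsilon_1)=\Big(-K,\ -\sum_{l\ge2}a_l,\ K/2\Big).$$
The terms of $\Delta$ with $l\ge2$ tend to zero along the sequence, and the first term is at most $CK^{-1/4}+o(1)$. Letting $K\to\infty$ and then $\epsilon\to0$ proves the claim. In the same way, $G_1'\le t'$.

If $G_-=0$ almost surely, then (B12) forces $G=G'=0$, a contradiction. Otherwise $P(G_1<t)>0$. For almost every value $(z,z')$ of $(G_1,G_1')$,
$$(z+W)_-=(z'+W')_-\quad\text{a.s.} \tag{B13}$$
If $z<t$, then $z-z'=W'-W$ on the event $\{W<-z\}$. These events are nested and have positive probability. Hence $z-z'$ equals one constant $c_1$ for almost all pairs with $z<t$.

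If $t$ is finite, taking essential suprema in (B13) for one such pair gives $t-t'=c_1$. When $z=t$, (B13) and $z'\le t'$ force $z'=t'$. Thus $G_1-G_1'=c_1$ almost surely in all cases.

The same argument applies to every component, so $G-G'$ is constant. The negative parts agree and are not identically zero, so this constant is zero. That contradicts (B12). ■

**Lemma B.8:** *Fix $\gamma\in(0,1/2]$ and $\epsilon>0$. There are $L<\infty$ and random functions $A_{nl}:[0,N]\to[-L,L]$ with the following properties.*

*(a) $\limsup_nE\sum_l\langle|A_{nl}-g_l^\gamma|\rangle\le\epsilon$.*

*(b) For finitely many distinct pairs $(l,x)$ with $0<x<1$, the variables $A_{nl}(Nx)$ converge jointly in law to independent variables. Each limit is a function of the Poisson tree rooted at $(l,x)$.*

**Proof.** *Construction.* Fix $K\ge1$ and let $\mathcal I=\{i\ge1:u_i\le dK\}$, so that $E|\mathcal I|\le CKN$. Let $v=(v_{il})$, $i\in\mathcal I$, have entries in $[-K,dK+1]$. Let $H_l[v]$ be the least admissible function that is at least $-K$ everywhere and at least $v_{il}$ at each $s_{il}$. Define
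$$\mathcal P=\prod_{i\in\mathcal I}\Big\{v_i\in[-K,dK]^d:\ \sum_lv_{il}\ge-u_i\Big\},\qquad Q(v)=NJ_\gamma(H[v]).$$
For $v\in\mathcal P$ the tuple $H[v]$ is feasible. Every feasible tuple with values in $[-K,dK]$ dominates one of this form. By Lemma B.4 and (B7),
$$\min_{\mathcal P}Q/N\le J_\gamma(g^\gamma)+C(K^{-1/4}+K^2/N)\quad\text{on }\Omega_n.$$

The value $H_l[v](s)$ is convex in $v$ and 1-Lipschitz for the maximum norm. By Lemma B.1(c), it involves only observations within a distance $D=CK^{1/q}$ of $s$ on line $l$. Hence $Q$ is convex and $3D$-Lipschitz in each coordinate.

For an integer $T\ge1$, put $Q_T(v)=E_\xi Q(v+\xi/T)$, where the coordinates of $\xi$ are independent and uniform on $[0,1]$. Then $|Q_T-Q|\le3Dd|\mathcal I|/T$. The derivative $\partial Q_T/\partial v_{il}$ is $T$ times the expected difference between the values of $Q$ with $\xi_{il}=1$ and with $\xi_{il}=0$. It is continuous and involves only observations within $2D$ of $s_{il}$ on line $l$.

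Start from $v^0=0$ and run projected gradient descent,
$$v^{t+1}=\Pi_{\mathcal P}\{v^t-T^{-1/2}\nabla Q_T(v^t)\},\qquad \bar v=T^{-1}\sum_{t<T}v^t.$$
The standard bound for convex functions (Bubeck 2015, Section 3.1) is
$$Q_T(\bar v)-\min_{\mathcal P}Q_T\le\frac{(\operatorname{diam}\mathcal P)^2+\sup_{\mathcal P}\|\nabla Q_T\|^2}{2\sqrt T}.$$
Thus $\tilde g=H[\bar v]$ is feasible and satisfies
$$\limsup_nE\{J_\gamma(\tilde g)-J_\gamma(g^\gamma)\}\le CK^{-1/4}+C_KT^{-1/2}. \tag{B14}$$
Let $A_{nl}$ be $\tilde g_l$ truncated to $[-L,L]$.

*Proof of (a).* Optimality gives $\sum_l\langle\psi_\gamma'(g_l^\gamma)(\tilde g_l-g_l^\gamma)\rangle\ge0$. For every $\eta>0$ there is $c'=c'(\gamma,L,\eta)>0$ such that, for all $z,z'$,
$$\psi_\gamma(z')-\psi_\gamma(z)-\psi_\gamma'(z)(z'-z)\ge c'(|z'-z|-\eta)\,1\{|z|\le L\}.$$
Consequently,
$$\sum_l\langle|A_{nl}-g_l^\gamma|\rangle\le d\eta+\frac{J_\gamma(\tilde g)-J_\gamma(g^\gamma)}{c'}+2\sum_l\big\langle|g_l^\gamma|\,1\{|g_l^\gamma|>L\}\big\rangle.$$
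Choose $\eta$ small and $L$ large, using uniform integrability. Then choose $K$ large, and finally $T$ large, in (B14).

*Proof of (b).* The projection acts separately on each observation. So $A_{nl}(Nx)$ can be computed by the following exploration. Reveal the members of $\mathcal I$ in the window of radius $2D(T+1)$ about $Nx$ on line $l$. For each of them, open windows of the same radius about its coordinates on the other lines. Continue for $T+1$ generations.

Each window corresponds to an event of probability $O(1/n)$ for one observation, so the number of revealed observations is bounded in probability. Given the past of the exploration, the unrevealed observations are i.i.d. and conditioned to avoid the regions already inspected. By (B1), continuity of $p$ and the Poisson limit of the binomial law, the points $(s_{il}-Nx,\mathbf X_{i,-l},u_i)$ in a new window about $Nx$ converge in total variation to a Poisson process with intensity $p((x,\mathbf x_{-l}),0)$ on that window.

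The centres of later windows have densities. With probability tending to one, the windows are therefore disjoint and avoid the ends of the lines, and each new window contains no previously revealed observation other than its parent. Explorations from distinct roots thus converge to the corresponding parts of independent Poisson trees.

In a window about $Nx$, subtract from $r_l$ its Taylor polynomial of degree $q-1$. By Lemma B.1(c), this does not affect the computation. The remainder converges uniformly to $\rho_l^{(q)}(x)s^q/q!$, where $s$ is the distance from the centre with its sign.

The formulas in Lemma B.1(c) are continuous in the values and in the trend. They are also continuous in the positions unless an observation lies at the evaluation point. The gradients are integrals of these formulas and hence are continuous, and the projections are continuous in their arguments and in the depths. The continuous mapping theorem proves (b). ■

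**Proof of Theorem 3.1**

By Lemmas B.7 and B.8, for each integer $r\ge1$ there are approximations $A^r_{nl}$ as in Lemma B.8 with
$$\limsup_nE\Big\langle\Big|\sum_lA^r_{nl}-g^0\Big|\Big\rangle\le2^{-r}. \tag{B15}$$
Lemma B.8(b) for one and two points, with bounded convergence, shows that $\langle A^r_{nl}\rangle$ converges in $L_2$ to a constant $a_l^r$. Let $\nu^r_{l,x}$ be the limit law of $A^r_{nl}(Nx)-a_l^r$.

Recall that $Z_{n0}=\langle g^0\rangle$ and $Z_{nl}(x)=g_l^0(Nx)-\langle g_l^0\rangle$. By (B2) and (B15),
$$\limsup_nE\Big|Z_{n0}-\sum_la_l^r\Big|\le2^{-r},\qquad \limsup_n\int_0^1E\big|Z_{nl}(x)-A^r_{nl}(Nx)+a_l^r\big|\,dx\le2^{1-r}.$$
Hence $\sum_la_l^r$ converges to a constant $z_0$, which proves (i). Fatou's lemma gives
$$\int_0^1\mathcal W(\nu^r_{l,x},\nu^{r+1}_{l,x})\,dx\le C2^{-r}.$$
By completeness, $\nu^r_{l,x}$ converges to a law $\nu_{l,x}$, both for almost every $x$ and in integrated Wasserstein distance. For fixed $r$, the analogue of (ii) for the approximations follows from Lemma B.8(b) and bounded convergence. Letting $r\to\infty$ proves (ii).

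Two models with the same $p(\cdot,0)$ and the same $\rho_l^{(q)}$ have the same Poisson trees. The parameters $\gamma,L,K,T$ can be chosen to serve both, so the limits agree.

To see that $z_0<0$, let $\phi$ equal $0$ at the points $s_{i1}$ with $u_i\le1$, and $-1$ elsewhere. The tuple $(H\phi,0,\dots,0)$ is feasible and nonpositive. By Lemma B.1(c), it equals $-1$ on a set whose expected relative size is bounded away from zero. Thus $E\langle g^0\rangle\le-c$.

For (iii), consider an interval between consecutive knots. There $g_l^0$ has slope at most $-c$ if $q=1$, and second derivative at least $c$ if $q=2$. So it lies within $\epsilon$ of any given level on a set of length at most $C\epsilon^{1/q}$. There are at most $|B|+1$ such intervals, and $E|B|\le CN$. By (ii), for every step function $\theta$,
$$\int_0^1\nu_{l,x}\big((\theta(x)-\epsilon,\ \theta(x)+\epsilon)\big)\,dx\le C\epsilon^{1/q},$$
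with $C$ independent of $\theta$. Approximation in measure extends this bound to measurable $\theta$. Take $\theta(x)$ to be the leftmost atom of maximal mass of $\nu_{l,x}$, when there is one, and let $\epsilon\to0$. ■

**Proof of Corollary 3.1**

By Theorem 3.1, the law of $Z_n(\mathbf x)$ converges to $F_{\mathbf x}$ in integrated Wasserstein distance, and $F_{\mathbf x}$ is continuous for almost every $\mathbf x$. This gives the limit of the risk. Every subsequence has a further subsequence along which the laws converge for almost every $\mathbf x$. Pólya's theorem and bounded convergence give the second claim. ■

**Proof of Theorem 3.2**

Let $g=g^0$ and $o_l(s)=\kappa_n(\tilde\rho_l-\rho_l)(s/N)$. Thus $o_l\le0$ is the least admissible function with $o_l(s_{il})\ge-u_i$ for all $i$. Applying (B5) to $o_l$, with the other components zero, gives $\langle|o_l|\rangle\le C$ on $\Omega_n$. On that event, the constants $c_l$ minimising $\langle|g_l-o_l-c_l|\rangle$ are therefore bounded by $C$.

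Fix a large $u$ and put $D=C_1u^{1/q}$. Call observation $i$ *isolated* if $u_i\in[u,u+1]$, $\mathbf s_i\in[N/3,2N/3]^d$, and the following holds on every line $l$. Exactly two other observations of depth at most $u+1$ lie within $D+3$ of $s_{il}$. Both have depth in $[u,u+1]$, and they lie in $s_{il}+[-3,-2]$ and $s_{il}+[2,3]$. By the Poisson approximation, the expected number of isolated observations is at least $c_uN$ with $c_u>0$.

For isolated $i$, Lemma B.1(c) and admissibility give
$$-u-C\le o_l\le-u\quad\text{on }I_{il}=(s_{il}-1,\ s_{il}+1),$$
with $C$ independent of $u$. For any admissible $h$ and any constant $a$,
$$h(s)\le a+C+C\int_{s-1}^{s+1}|h-a|.$$
Indeed, for $0<t<1/2$ we have $h(s)\le h(s+t)+C$ if $q=1$, and $h(s)\le2h(s+t)-h(s+2t)+C$ if $q=2$. It remains to average over $t$.

Take $h=g_l$ and $a=c_l-u$, and sum over $l$. Feasibility gives, on $\Omega_n$,
$$-u-1\le g(\mathbf s_i)\le-du+C+C\sum_l\int_{I_{il}}|g_l-o_l-c_l|.$$
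Since $d\ge2$, the last sum is at least one when $u$ is large enough. On each line, the intervals $I_{il}$ of distinct isolated observations are disjoint. Hence $\liminf_nE\sum_l\langle|g_l-o_l-c_l|\rangle\ge c_u$. ■

**Proof of Theorem 3.3**

It suffices to find, within any subsequence, a further subsequence along which the claims hold. By Theorem 3.1 we may assume that $Z_n(\mathbf x)$ and $Z_m(\mathbf x)$ converge in law to the continuous $F_{\mathbf x}$ for almost every $\mathbf x$. We may also assume that $Z_n(\mathbf x)$ and $Z_n(\mathbf x')$ are asymptotically independent for almost every pair.

Define $F^*_{\mathbf x}$ like $\hat F_{\mathbf x}$, with $\rho$ in place of $\hat\rho$. Then $EF^*_{\mathbf x}(z)=P\{Z_m(\mathbf x)\le z\}$. Its variance is at most $1/(4\lfloor n/m\rfloor)$, because it is an average of means over $\lfloor n/m\rfloor$ disjoint subsamples. Moreover,
$$\hat F_{\mathbf x}(z)=F^*_{\mathbf x}\{z+\kappa_mZ_n(\mathbf x)/\kappa_n\}.$$
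Hence $\sup_z|\hat F_{\mathbf x}(z)-F_{\mathbf x}(z)|\to0$ in probability for almost every $\mathbf x$.

With probability tending to one, the coverage indicator then equals
$$1\{\alpha/2\le F_{\mathbf x}(Z_n(\mathbf x))\le1-\alpha/2\}.$$
The means of these indicators tend to $1-\alpha$, and their covariances tend to zero for almost every pair of points. Dominated convergence proves all three claims. ■

**Proof of Theorem 4.1**

Let $e_i=\kappa_n\{Y_i/\hat\rho(\mathbf X_i)-R_i\}$, and let $B$ belong to $g^0$. For $i\in B$ we have $e_i=u_i/\rho(\mathbf X_i)$. By Lemma B.3, both $n^{-1}\sum_{i\in B}e_i$ and $|B|/n$ tend to zero in probability.

By Lemma B.2(a), $B=S$ exactly when the observations in $S$ lie on $\hat\rho_S$ and all others lie strictly below it. Given $B$ and its observations, the others are therefore i.i.d. with the law of $(\mathbf X,Y)$ conditioned on $Y<\hat\rho(\mathbf X)$. The probability of this condition tends to one. Under it,
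$$e_i=-R_iZ_n(\mathbf X_i)/\hat\rho(\mathbf X_i),\qquad |e_i|\le|Z_n(\mathbf X_i)|/\bar u.$$
The input density $p_X$ is bounded, $Z_n$ is asymptotically uniformly integrable, and $\hat\rho\to\rho$ in measure. Truncation and Chebyshev's inequality thus give
$$\frac1n\sum_ie_i=-\int wZ_n+o_P(1),\qquad w(\mathbf x)=\frac{E(R\mid\mathbf X=\mathbf x)\,p_X(\mathbf x)}{\rho(\mathbf x)}.$$
Since $w$ is bounded, Theorem 3.1(i) and (ii) with $j=2$ show, again by truncation, that the right side converges in probability to
$$\beta=-\int w(\mathbf x)\int z\,dF_{\mathbf x}(z)\,d\mathbf x.$$

Write $\bar R=n^{-1}\sum_iR_i$. Applying this result to each half of the sample gives $\kappa_n(\hat\mu_R^*-\bar R)\to2^{q/(q+1)}\beta$ in probability. Hence $\tilde\mu_R=\bar R+o_P(\kappa_n^{-1})=\bar R+o_P(n^{-1/2})$. For $q=2$, we also have $\hat\mu_R=\bar R+O_P(n^{-2/3})$. The central limit theorem for $\bar R$ completes the proof. ■
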